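# A Short Proof of a Constant Factor Approximation for Lower-Bounded k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric lower-bounded $k$-median problem, at most $k$ facilities may be opened, every open facility must serve at least $B$ clients, and the total connection cost is to be minimized. Guo, Huang and Zhang gave a $(516+\epsilon)$-approximation through a chain of reductions ending in capacitated facility location. We give a short direct proof, with ratio $494$. The algorithm selects disjoint balls greedily, computes one minimum-cost flow, and repairs the remaining violations in one pass. The only approximation algorithm it calls is one for ordinary $k$-median.

**Keywords:** Approximation algorithm · $k$-median · Lower bounds

## 1 Introduction

Given clients $C$ and facilities $F$ in a metric space, the $k$-median problem asks for a set $K\subseteq F$ of at most $k$ facilities that minimizes $\sum_{j\in C}d(j,K)$. Its solutions may contain very small clusters, which is undesirable when a facility needs a minimum demand or a cluster must keep its members anonymous. Karger and Minkoff [7] and Guha et al. [3] introduced lower bounds on cluster sizes in facility location, and gave algorithms that meet these bounds up to a constant factor. Svitkina [11] found the first constant factor approximation that meets them exactly, and Ahmadian and Swamy [1] reduced the ratio to $82.6$. We study the corresponding version of $k$-median.

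**Definition 1 (lower-bounded $k$-median).** *An instance consists of finite nonempty sets $C$ and $F$ in a metric space with distance $d$, and positive integers $k$ and $B\le |C|$. A solution is a set $S\subseteq F$ with $|S|\le k$ and a map $\sigma:C\to S$ with $|\sigma^{-1}(i)|\ge B$ for all $i\in S$. Its cost, to be minimized, is $\sum_{j\in C}d(j,\sigma(j))$.*

Guo, Huang and Zhang [4] gave a $(516+\epsilon)$-approximation for this problem, and Han et al. [5] obtained the ratio $168$. The shortest derivation of a constant ratio that we know is that of Arutyunova and Schmidt [2], who merge the clusters of a lower-bounded facility location solution according to a $k$-median solution. The merging is easy, but it leaves all the work of meeting the lower bounds to [1] or [11].

### 1.1 Our Results

We prove the theorem of [4], with a slightly smaller constant, without using any result on lower-bounded or capacitated problems.

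**Theorem 1.** *A polynomial-time $\alpha$-approximation for metric $k$-median yields a polynomial-time $(476+3\alpha)$-approximation for metric lower-bounded $k$-median with a uniform lower bound $B$. In particular, the latter problem has a polynomial-time $494$-approximation.*

For the second statement we use the theorem of Jain and Vazirani [6] that metric $k$-median, with given sets $C$ and $F$, has a polynomial-time $6$-approximation. Some such result is needed, since $k$-median is the case $B=1$. Otherwise we use only textbook facts on linear programming and network flows. Our contribution is the simpler proof; the ratio does not improve on [5].

The idea is as follows. We first gather the clients at *sites* that hold at least $2B/3$ clients each. Merging two sites creates a *hub* with at least $B/3$ clients to spare. A hub can then act as an unlimited source: it fills deficient sites from the farthest to the nearest, and whenever it runs short, it closes the current site and takes its clients. The main task is to decide where the hubs go. By duality, the cost of supplying the deficient sites is a maximum over Lipschitz functions. We place hubs greedily in disjoint balls on which such a function is valuable enough to pay for a merge. Gluing these functions together bounds the cost of the merges, and cutting a function into local pieces bounds the cost of the supply.

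### 1.2 Other Related Work

The closest work is that of Ahmadian and Swamy [1]. They obtain a bi-criteria solution from a facility location algorithm, aggregate the clients, and reduce to *capacity-discounted* facility location. They solve that problem by a local search with add, delete and swap moves. They then map the solution back in three phases, one of which decomposes a nearest-neighbor digraph and treats its 2-cycles separately.

Here the greedy choice of balls and its analysis (Lemmas 2 and 3) replace the auxiliary problem and its local search. This is the new part of the proof. It also simplifies the way back: disjoint balls give each hub its own site to merge with, so hubs stay open and no digraph has to be decomposed.

The other ingredients are adapted from earlier work. Aggregating clients at a bi-criteria solution is due to Svitkina [11]. Unlimited sources, realized by closing some of the sites they supply, come from [1]. Section 2 is a filtering argument in the style of Shmoys, Tardos and Aardal [10], applied to the radii used in [1]. Selecting balls that pay for a facility, in order of radius, follows Mettu and Plaxton [9], and taking the cheapest option in each ball follows [10]. The duality in Lemma 4 is a finite form of Kantorovich–Rubinstein duality. The last step is a variant of the nesting technique of Lin et al. [8], as used in [2].

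## 2 A Bi-criteria Approximation

Fix an optimal solution $(S^*,\sigma^*)$, and let $\mathrm{OPT}$ be its cost. We ignore the bound $k$ until Sect. 3.4.

For $i\in F$, let $r_i$ be the distance from $i$ to its $\lceil 2B/3\rceil$-th nearest client. Starting with $T=\emptyset$, scan $F$ in nondecreasing order of $r_i$, and add $i$ to $T$ unless some member of $T$ is at distance at most $2r_i$ from it. Call the members of $T$ *sites*. Let $t(j)$ be a site nearest to client $j$, and put $w_i=|t^{-1}(i)|$.

**Theorem 2.** *Every site $i$ has $w_i\ge 2B/3$, and $\sum_{j\in C}d(j,t(j))\le 7\,\mathrm{OPT}$.*

*Proof.* Distinct sites $i,i'$ satisfy $d(i,i')>2\max\{r_i,r_{i'}\}$. Hence every client within distance $r_i$ of a site $i$ has $i$ as its unique nearest site, and $w_i\ge 2B/3$.

Suppose that $o\in S^*$ serves $m\ge B$ clients. Fewer than $2B/3\le 2m/3$ of them are at distance less than $r_o$ from $o$, so their total connection cost is at least $mr_o/3$. Thus $\sum_j r_{\sigma^*(j)}\le 3\,\mathrm{OPT}$. The scan ensures $d(o,T)\le 2r_o$, and therefore
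$$\sum_{j\in C} d(j,t(j))\le\sum_{j\in C}\bigl(d(j,\sigma^*(j))+2r_{\sigma^*(j)}\bigr)\le 7\,\mathrm{OPT}.\qquad\square$$

## 3 The Approximation Algorithm

### 3.1 Bounding Potentials

A *potential* is a function $p:T\to\mathbb R_{\ge0}$ that is $1$-Lipschitz, that is, $|p(u)-p(v)|\le d(u,v)$ for all $u,v\in T$. For any function $p$ on $T$, define
$$\operatorname{val}(p)=\sum_{i\in T}(B-w_i)\,p(i).$$

The following notation is used only in the analysis. Put $e_i=d(i,S^*)$. Let $Z$ be the set of sites $z$ that have another site at distance at most $2e_z$. For $z\in Z$, let $z'$ be a nearest other site, so that $d(z,z')\le 2e_z$.

**Lemma 1.** *We have $B\sum_{i\in T}e_i\le 12\,\mathrm{OPT}$, and every potential $p$ satisfies*
$$\operatorname{val}(p)\le 8\,\mathrm{OPT}+B\sum_{i\in T\setminus Z}e_i+B\sum_{z\in Z}p(z).\tag{1}$$

*Proof.* Put $a_j=d(t(j),\sigma^*(j))$. Theorem 2 gives $\sum_j a_j\le 8\,\mathrm{OPT}$. Since $e_{t(j)}\le a_j$, we get $\frac{2B}{3}\sum_i e_i\le\sum_i w_ie_i\le 8\,\mathrm{OPT}$, which is the first claim.

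For each $i\in T\setminus Z$, choose a facility $o_i\in S^*$ nearest to $i$. These facilities are distinct: if $o_u=o_v$ with $u\ne v$ and $e_u\ge e_v$, then $d(u,v)\le 2e_u$, so $u\in Z$. Choose $B$ clients served by each $o_i$. Each such client $j$ satisfies $p(i)\le p(t(j))+a_j+e_i$. No client is chosen twice and all terms are nonnegative, so summing gives
$$B\sum_{i\in T\setminus Z}p(i)\le\sum_{i\in T}w_i\,p(i)+8\,\mathrm{OPT}+B\sum_{i\in T\setminus Z}e_i .$$
This is equivalent to (1). $\square$

### 3.2 Selecting Hubs

A *ball* is a set $U=\{u\in T:d(i,u)\le r\}$ with a specified center $i\in T$ and radius $r\in\{d(i,u):u\in T\}$. If $|U|\ge2$, let $s(U)$ be the least distance between two distinct sites of $U$.

**Definition 2 (heavy ball).** *A ball $U$ is heavy if $|U|\ge 2$ and some potential $p_U$ vanishing outside $U$ has $\operatorname{val}(p_U)\ge\frac B3\,s(U)$.*

There are at most $|T|^2$ balls, and each can be tested by a linear program. Scan the heavy balls in nondecreasing order of radius, and select each one that is disjoint from all those selected before. Let $\mathcal U$ be the selected family.

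In each $U\in\mathcal U$, take two sites at distance $s(U)$. Call the one with larger $w_i$ a *hub*, breaking ties arbitrarily, and call the other its *partner*. Let $H$ be the set of hubs, which may be empty.

We first show that merging the partners into their hubs is cheap.

**Lemma 2.** $\frac B3\sum_{U\in\mathcal U}s(U)\le 32\,\mathrm{OPT}$.

*Proof.* Let $\mathcal U_1$ consist of the selected balls that contain both $z$ and $z'$ for some $z\in Z$. Such a ball has $s(U)\le 2e_z$. Let $Z_1$ be the set of members of $Z$ that lie in balls of $\mathcal U_1$. By disjointness, $\sum_{U\in\mathcal U_1}s(U)\le\sum_{z\in Z_1}2e_z$.

Let $p=\sum_{U\in\mathcal U\setminus\mathcal U_1}p_U$. The summands are nonnegative and have disjoint supports, so $p$ is their pointwise maximum (or zero if there are none). Hence $p$ is a potential. It vanishes on $Z_1$. If $z\in Z$ and $p(z)>0$, then $z$ lies in a ball $U\in\mathcal U\setminus\mathcal U_1$, so $z'\notin U$ and $p(z)=p_U(z)-p_U(z')\le 2e_z$. Lemma 1 now gives
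$$\frac B3\sum_{U\in\mathcal U}s(U)\le\frac B3\sum_{z\in Z_1}2e_z+\operatorname{val}(p)\le 8\,\mathrm{OPT}+2B\sum_{i\in T}e_i\le 32\,\mathrm{OPT}.\qquad\square$$

The next lemma says, in dual form, that there are enough hubs.

**Lemma 3.** *Every potential $p$ vanishing on $H$ has $\operatorname{val}(p)\le 80\,\mathrm{OPT}$.*

*Proof.* Write $Z=\{z_1,\dots,z_m\}$, and define functions on $T$ by
$$q_0=0,\qquad q_\ell(u)=\max\{q_{\ell-1}(u),\;p(z_\ell)-3d(z_\ell,u)\}\quad(1\le \ell\le m).$$
Each $q_\ell$ is $3$-Lipschitz. Since $p$ is a potential, we have $q_m\le p$, with equality on $Z$. Thus $(p-q_m)/4$ is a potential vanishing on $Z$, and (1) yields
$$\operatorname{val}(p-q_m)\le 32\,\mathrm{OPT}+4B\sum_{i\in T\setminus Z}e_i.\tag{2}$$

Fix $\ell$ and write $z=z_\ell$. The function $g=(q_\ell-q_{\ell-1})/6$ is a potential that vanishes outside $W=\{u\in T:3d(z,u)<p(z)\}$. We claim that $\operatorname{val}(g)\le\frac B3 d(z,z')$.

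If $W\subseteq\{z\}$, the claim follows from $B-w_z\le B/3$ and $0\le g(z)=g(z)-g(z')\le d(z,z')$.

Otherwise $W$ is a ball with center $z$ that contains $z'$, and its radius $r$ satisfies $3r<p(z)$. If $W$ were heavy, it would meet a selected ball of radius at most $r$, possibly itself. The hub $h$ of that ball would give $p(z)\le p(h)+d(z,h)\le 3r$, a contradiction. So $W$ is not heavy, and $\operatorname{val}(g)<\frac B3s(W)\le\frac B3d(z,z')$.

The claim gives $\operatorname{val}(q_\ell-q_{\ell-1})\le 4Be_{z_\ell}$. Adding these inequalities to (2), we obtain
$$\operatorname{val}(p)\le 32\,\mathrm{OPT}+4B\sum_{i\in T}e_i\le 80\,\mathrm{OPT}.\qquad\square$$

### 3.3 Reconnecting Clients

Place every client $j$ at $t(j)$. We now move clients between sites, where moving one client from $u$ to $v$ costs $d(u,v)$. The *load* of a site is the number of clients currently there.

**Lemma 4.** *In polynomial time we can move clients between non-hub sites so that each non-hub site $i$ ends with a load $n_i$ between $\min\{w_i,B\}$ and $\max\{w_i,B\}$, and the cost $M$ of the moves satisfies*
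$$M+\sum_{i\in T\setminus H:\;n_i<B}(B-n_i)\,d(i,H)\le 80\,\mathrm{OPT}.\tag{3}$$
*If $H=\emptyset$, then all loads are at least $B$.*

*Proof.* Consider the minimum-cost flow problem
$$\min\sum_{u,v\in T}d(u,v)\,x_{uv}\quad\text{s.t.}\quad\sum_{u\in T}(x_{ui}-x_{iu})\ge B-w_i\ \ (i\in T\setminus H),\qquad x\ge0 .$$
Its dual maximizes $\operatorname{val}(p)$ over the potentials vanishing on $H$. The dual is feasible (take $p=0$) and is bounded by Lemma 3. So the flow problem is feasible, and we can compute an integral flow of cost at most $80\,\mathrm{OPT}$.

Discard cycles and decompose the flow into unit paths from sites of net outflow to sites of net inflow. For each non-hub site $i$ with $w_i<B$, keep exactly $B-w_i$ paths ending at $i$. Discard all other paths. A non-hub site $u$ starts at most $\max\{w_u-B,0\}$ paths.

Move one client along each kept path that does not start at a hub. The loads then lie in the stated ranges. A non-hub site with $n_i<B$ is the end of $B-n_i$ kept paths from hubs, each of length at least $d(i,H)$. This proves (3) and the last assertion. $\square$

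It remains to let the hubs settle the deficits in (3). Doing so may require closing some of the deficient sites.

**Theorem 3.** *In polynomial time we can find a map $\tau:C\to T$ with $\sum_j d(j,\tau(j))\le 455\,\mathrm{OPT}$ such that every site $i\in\tau(C)$ has $B\le|\tau^{-1}(i)|\le 3w_i$.*

*Proof.* Apply Lemma 4, and then perform two steps. To *close* a site into a hub means to move all its clients to that hub.

*Step 1: stocking the hubs.* For each hub $h$ with $w_h<4B/3$, close its partner $i$ into $h$. The partners are distinct non-hub sites, because the selected balls are disjoint. Since $2B/3\le w_i\le w_h<4B/3$, we have $2B/3\le n_i<4B/3$. By Lemma 2, this step costs at most $\frac{4B}3\sum_{U\in\mathcal U}s(U)\le128\,\mathrm{OPT}$. Afterwards, every hub $h$ has load at least $4B/3$ and at most $w_h+4B/3\le3w_h$.

*Step 2: filling or closing the deficient sites.* Attach each non-hub site $i$ that is not yet closed and has deficit $\delta_i=B-n_i>0$ to a nearest hub. Each hub $h$ processes its attached sites in nonincreasing order of distance from $h$, by the following rule.

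> If the load of $h$ is at least $B+\delta_i$, move $\delta_i$ clients from $h$ to $i$. Otherwise close $i$ into $h$.

The load of $h$ never drops below $B$. Just after a closure, it is at least $B+n_i\ge 4B/3$ and less than $B+\delta_i+n_i=2B\le3w_h$. Every non-hub site $i$ ends empty or with load between $B$ and $\max\{w_i,B\}\le 3w_i$. So the final positions $\tau(j)$ satisfy the required load bounds.

To bound the cost, cut the list of $h$ into runs by cutting after each closure. Consider a run $R$ that ends with the closure of $i$. The hub began the run with at least $B/3$ clients to spare and could not fill all of $R$, so $\sum_{u\in R}\delta_u>B/3$. As $i$ is nearest to $h$ among the sites of $R$, closing it costs at most
$$B\,d(i,h)\le3\sum_{u\in R}\delta_u\,d(u,h).$$
Filling a site $u$ costs $\delta_u\,d(u,h)$. Hence Step 2 costs at most four times the sum in (3). Together with the moves of Lemma 4, it costs at most $320\,\mathrm{OPT}$.

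By Theorem 2 and the triangle inequality, $\sum_jd(j,\tau(j))\le(7+128+320)\,\mathrm{OPT}=455\,\mathrm{OPT}$. $\square$

### 3.4 Combining the Steps

*Proof of Theorem 1.* Compute $\tau$ by Theorem 3, and let $K\subseteq F$ be an $\alpha$-approximate solution of the ordinary $k$-median instance $(C,F,k)$. Since $S^*$ is feasible for that instance, $\sum_jd(j,K)\le\alpha\,\mathrm{OPT}$.

Send each cluster $\tau^{-1}(i)$, as a whole, to a facility of $K$ nearest to $i$. Open the facilities that receive clients. There are at most $k$ of them, and each receives at least $B$ clients. The cost increases by at most
$$\sum_{i\in T}3w_i\,d(i,K)=3\sum_{j\in C}d(t(j),K)\le3\sum_{j\in C}\bigl(d(t(j),j)+d(j,K)\bigr)\le(21+3\alpha)\,\mathrm{OPT}.$$
The total is at most $(476+3\alpha)\,\mathrm{OPT}$, and every step takes polynomial time. Taking $\alpha=6$ from [6] gives the ratio $494$. $\square$

## References

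1. Ahmadian, S., Swamy, C.: Improved approximation guarantees for lower-bounded facility location. In: WAOA 2012. LNCS, vol. 7846, pp. 257–271. Springer (2013). arXiv:1104.3128
2. Arutyunova, A., Schmidt, M.: Achieving anonymity via weak lower bound constraints for k-median and k-means. In: STACS 2021. arXiv:2009.03078
3. Guha, S., Meyerson, A., Munagala, K.: Hierarchical placement and network design problems. In: FOCS 2000, pp. 603–612 (2000)
4. Guo, Y., Huang, J., Zhang, Z.: A constant factor approximation for lower-bounded k-median. In: TAMC 2020. LNCS, vol. 12337, pp. 119–131. Springer (2020)
5. Han, L., Hao, C., Wu, C., Zhang, Z.: Approximation algorithms for the lower-bounded k-median and its generalizations. In: COCOON 2020. LNCS. Springer (2020)
6. Jain, K., Vazirani, V.V.: Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM **48**(2), 274–296 (2001)
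7. Karger, D.R., Minkoff, M.: Building Steiner trees with incomplete global knowledge. In: FOCS 2000, pp. 613–623 (2000)
8. Lin, G., Nagarajan, C., Rajaraman, R., Williamson, D.P.: A general approach for incremental approximation and hierarchical clustering. SIAM J. Comput. **39**(8), 3633–3669 (2010)
9. Mettu, R.R., Plaxton, C.G.: The online median problem. SIAM J. Comput. **32**(3), 816–832 (2003)
10. Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. In: STOC 1997, pp. 265–274 (1997)
11. Svitkina, Z.: Lower-bounded facility location. ACM Trans. Algorithms **6**(4), 69:1–69:16 (2010)
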